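# A Short Proof of Two Strong Convergence Theorems for the Common Null Point Problem in Uniformly Convex and Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuyen and Trang proved two strong convergence theorems for inexact shrinking projection methods. The methods find a common null point, assumed to exist, of finitely many maximal monotone operators on a uniformly convex and smooth Banach space. We give one short proof of both theorems. It establishes convergence directly from the definitions of uniform convexity, ε-enlargement and maximal monotonicity, without Mosco convergence or any use of the weak topology. As in the original theorems, the regularization parameters are bounded away from zero and the projection errors tend to zero. The condition on the enlargement errors is needed only along a subsequence.

**Keywords** Common null point problem · Maximal monotone operator · Shrinking projection method · ε-enlargement · Uniform convexity

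**Mathematics Subject Classification (2010)** 47H05 · 47H09 · 47J25

## 1 Introduction

Let $H$ be a real Hilbert space and let $A$ be a maximal monotone operator on $H$ with a null point. The proximal point algorithm of Martinet [13] and Rockafellar [17] is the iteration

$$x_{n+1}=(I+r_nA)^{-1}x_n,\quad n\ge 1.$$

If $\inf_n r_n>0$, it converges weakly to a null point, and Güler [7] showed that it need not converge strongly. Burachik, Iusem and Svaiter [2] introduced the enlargement $A^\varepsilon$ as a way of solving the subproblems inexactly.

Solodov and Svaiter [18] obtained strong convergence by adding a projection onto two half-spaces. In 2008, Takahashi, Takeuchi and Kubota [19] proposed the shrinking projection method, in which a fixed point $u$ is projected onto a decreasing sequence of closed convex sets $C_n$. Kimura and Takahashi [11] analyzed this method in Banach spaces by means of Mosco convergence. Kimura [10] allowed nonsummable errors in the projections. For further fixed point results of this kind, see Ibaraki and Kimura [8], Takeuchi [20], and Ibaraki and Saejung [9].

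In 2019, Tuyen and Trang [22] combined inexact projections with enlargements. Let $A_1,\dots,A_N$ be maximal monotone operators on a uniformly convex and smooth Banach space $E$, with $S=\cap_{i=1}^NA_i^{-1}0\ne\emptyset$. Given $x_n$, their methods find points $y_{i,n}$ such that

$$J_E(y_{i,n}-x_n)+r_{i,n}A_i^{\varepsilon_n}y_{i,n}\ni 0,\quad i=1,\dots,N.$$

Each $y_{i,n}$ determines a half-space containing $S$. The set $C_{n+1}$ is obtained by cutting $C_n$ either with the half-space of a point $y_{i,n}$ farthest from $x_n$ [22, Theorem 3.2], or with all $N$ half-spaces [22, Theorem 3.3]. Then $x_{n+1}$ is a projection of $u$ onto $C_{n+1}$, computed with error $\delta_{n+1}$. They proved that $x_n\to P_Su$ whenever

$$\inf_{i,n}r_{i,n}>0,\qquad \delta_n\to0,\qquad \varepsilon_nr_{i,n}\to0\quad(i=1,\dots,N).\tag{1.1}$$

Their proof, the only one of these theorems known to us, passes through the exact projections $p_n=P_{C_n}u$. It shows that $\{C_n\}$ converges in the sense of Mosco, deduces the convergence of $\{p_n\}$ from a theorem of Tsukada [21], and compares $x_n$ with $p_n$ by an inequality of Xu [23]. It ends with the demiclosedness theorem of Burachik and Svaiter [3].

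In this paper, we compare the iterates with one another instead. The midpoint of $x_n$ and any later iterate lies in $C_n$, so it can be only slightly closer to $u$ than these two points are. By uniform convexity, $\{x_n\}$ is a Cauchy sequence. Two inequalities then identify its limit, and none of the four tools above is needed. The same argument covers both cutting rules, and it allows the last condition in (1.1) to be replaced by $\liminf_n\varepsilon_n\max_ir_{i,n}=0$. Section 4 contains two applications. The example in Section 5 shows that, for the first cutting rule, this condition cannot be weakened.

The midpoint argument is classical. It is the usual way to show that nested bounded closed convex sets in a uniformly convex space have a common point; see [6, Theorem 2.1] and [12, Proposition 2.2]. Combettes [5] used uniform convexity in a related way for outer approximation methods, and Cauchy arguments are familiar for shrinking methods with exact generalized projections; see, for instance, [14]. The inclusion $S\subset C_n$ and the estimate of $\|x_n-y_{i,n}\|$ below follow [22], with $x_{n+1}$ in place of $p_{n+1}$. Our contribution is to show that these elementary steps suffice for the full theorems.

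## 2 Preliminaries

Let $E$ be a real Banach space with dual $E^*$. We write $\langle x,f\rangle=f(x)$ and $d(u,C)=\inf_{z\in C}\|u-z\|$.

The space $E$ is *uniformly convex* if for each $\theta>0$ there is $\gamma>0$ such that

$$\|x\|\le1,\quad\|y\|\le1,\quad\Big\|\frac{x+y}{2}\Big\|>1-\gamma\quad\Longrightarrow\quad\|x-y\|<\theta.\tag{2.1}$$

It is *smooth* if for each $x\in E$ exactly one functional $J_Ex\in E^*$ satisfies

$$\langle x,J_Ex\rangle=\|x\|^2=\|J_Ex\|^2.$$

In this case $J_E(-x)=-J_Ex$.

An operator $A:E\longrightarrow2^{E^*}$ with graph $G(A)$ is *monotone* if $\langle a-a',b-b'\rangle\ge0$ for all $(a,b),(a',b')\in G(A)$. It is *maximal monotone* if, in addition, no pair can be added to $G(A)$ without destroying monotonicity. Thus, for a maximal monotone operator,

$$0\in Ap\iff\langle a-p,b\rangle\ge0\quad\text{for all }(a,b)\in G(A).\tag{2.2}$$

In particular, $A^{-1}0$ is closed and convex. For $\varepsilon\ge0$, the *$\varepsilon$-enlargement* of $A$ is given by

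$$A^\varepsilon y=\{v\in E^*:\langle a-y,b-v\rangle\ge-\varepsilon\ \text{ for all }(a,b)\in G(A)\}.\tag{2.3}$$

Monotonicity gives $Ay\subset A^\varepsilon y$.

We recall two standard facts. As in [22], they ensure that the algorithm and the point $P_Su$ are well defined, and we use them for nothing else.

**Lemma 2.1** [1, 4, 16] *Let $E$ be a uniformly convex and smooth Banach space.*

i) *If $C\subset E$ is nonempty, closed and convex, then each $u\in E$ has exactly one nearest point $P_Cu$ in $C$.*

ii) *If $A:E\longrightarrow2^{E^*}$ is maximal monotone, $x\in E$ and $r>0$, then $J_E(y-x)+rAy\ni0$ for some $y\in E$.*

## 3 Main Results

We begin with the midpoint argument.

**Lemma 3.1** *Let $E$ be a uniformly convex Banach space, let $u\in E$, and let $C_1\supset C_2\supset\cdots$ be convex subsets of $E$ containing a nonempty set $S$. Suppose that*

$$x_n\in C_n,\qquad\|u-x_n\|^2\le d^2(u,C_n)+\delta_n\qquad(n\ge2),$$

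*where $\delta_n\to0$. Then $\{x_n\}$ converges strongly to a point $p$ with $\|u-p\|\le d(u,S)$.*

*Proof* The numbers $d_n=d(u,C_n)$ increase to a limit $d\le d(u,S)$. Since $d_n^2\le\|u-x_n\|^2\le d_n^2+\delta_n$, we have $\|u-x_n\|\to d$. If $d=0$, take $p=u$.

Otherwise, put $R_n=\sup_{m\ge n}\|u-x_m\|$, so that $R_n\to d>0$. For $m\ge n\ge2$, the vectors $(u-x_n)/R_n$ and $(u-x_m)/R_n$ lie in the unit ball. Their midpoint has norm at least $d_n/R_n$, because $(x_n+x_m)/2\in C_n$. As $d_n/R_n\to1$, (2.1) gives $\sup_{m\ge n}\|x_n-x_m\|\to0$. Hence $\{x_n\}$ converges to a point $p$, and $\|u-p\|=d$. □

The next theorem treats both methods of [22] at once.

**Theorem 3.2** *Let $E$ be a uniformly convex and smooth Banach space. Let $A_1,\dots,A_N:E\longrightarrow2^{E^*}$ be maximal monotone, with $S=\cap_{i=1}^NA_i^{-1}0\ne\emptyset$. Let $\varepsilon_n\ge0$, $\delta_n\ge0$ and $r_{i,n}\ge r>0$ for all $i$ and $n$. Choose $u,x_1\in E$, put $C_1=E$, and for $n\ge1$ proceed as follows.*

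i) *For $i=1,\dots,N$, find $y_{i,n}\in E$ with $J_E(y_{i,n}-x_n)+r_{i,n}A_i^{\varepsilon_n}y_{i,n}\ni0$, and put*

$$H_{i,n}=\{z\in E:\langle y_{i,n}-z,J_E(x_n-y_{i,n})\rangle\ge-\varepsilon_nr_{i,n}\}.$$

ii) *Choose a set $I_n\subset\{1,\dots,N\}$ containing an index $i_n$ at which $\|x_n-y_{i,n}\|$ is largest, and put*

$$C_{n+1}=C_n\cap\bigcap_{i\in I_n}H_{i,n}.$$

iii) *Find $x_{n+1}\in C_{n+1}$ with $\|u-x_{n+1}\|^2\le d^2(u,C_{n+1})+\delta_{n+1}$.*

*Put $\eta_n=\varepsilon_n\max_ir_{i,n}$. If $\lim_n\delta_n=0$ and $\liminf_n\eta_n=0$, then $\{x_n\}$ converges strongly to $P_Su$.*

*Proof* Write $w_{i,n}=J_E(x_n-y_{i,n})$. By (2.3), the inclusion in i) says that

$$\langle a-y_{i,n},b\rangle\ge\frac{\langle a-y_{i,n},w_{i,n}\rangle}{r_{i,n}}-\varepsilon_n\quad\text{for all }(a,b)\in G(A_i).\tag{3.1}$$

Taking $a\in S$ and $b=0$ gives $S\subset H_{i,n}$. So every $C_n$ is a closed convex set containing $S$, and by Lemma 2.1 every step can be carried out. By Lemma 3.1, $x_n\to p$ with $\|u-p\|\le d(u,S)$. It therefore suffices to show that $p\in S$.

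Put $t_n=\max_i\|x_n-y_{i,n}\|$ and $s_n=\|x_n-x_{n+1}\|$, and note that $s_n\to0$. Since $x_{n+1}\in H_{i_n,n}$,

$$t_n^2=\langle x_n-x_{n+1},w_{i_n,n}\rangle+\langle x_{n+1}-y_{i_n,n},w_{i_n,n}\rangle\le s_nt_n+\eta_n.\tag{3.2}$$

Thus $t_n(t_n-s_n)\le\eta_n$, which forces $t_n\le s_n+\sqrt{\eta_n}$.

Now let $n\to\infty$ along a subsequence on which $\eta_n\to0$. Then $t_n\to0$, and so for every $i$,

$$y_{i,n}\to p,\qquad\frac{\|w_{i,n}\|}{r_{i,n}}\le\frac{t_n}{r}\to0,\qquad\varepsilon_n\le\frac{\eta_n}{r}\to0.$$

In the limit, (3.1) becomes $\langle a-p,b\rangle\ge0$ for all $(a,b)\in G(A_i)$. By (2.2), $0\in A_ip$ for every $i$. Hence $p\in S$, and $p=P_Su$. □

The theorems of Tuyen and Trang are special cases.

**Corollary 3.3** [22, Theorems 3.2 and 3.3] *Let $E$, $A_i$ and $S$ be as in Theorem 3.2, and let $\varepsilon_n,\delta_n\ge0$ and $r_{i,n}$ satisfy (1.1). Let $\{x_n\}$ be generated by* i)–iii)*, either with $I_n=\{i_n\}$ for all $n$ or with $I_n=\{1,\dots,N\}$ for all $n$. Then $\{x_n\}$ converges strongly to $P_Su$.*

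*Proof* Since $N$ is finite, (1.1) gives $\eta_n\to0$, and Theorem 3.2 applies. □

*Remark 3.4* a) The limit $p$ is never identified as the projection of $u$ onto $\cap_nC_n$; the inequality $\|u-p\|\le d(u,S)$ is enough. This removes Mosco convergence, Tsukada's theorem and the sequence $\{P_{C_n}u\}$ from the proof, and with that sequence the need for Xu's inequality. All limits in (3.1) are norm limits, so no demiclosedness theorem is required.

b) If $I_n=\{1,\dots,N\}$ for all $n$, the condition $\liminf_n\eta_n=0$ may be replaced by $\liminf_n\varepsilon_nr_{i,n}=0$ for each $i$. Indeed, $x_{n+1}\in H_{i,n}$ for every $i$, so the computation (3.2) gives $\|x_n-y_{i,n}\|\le s_n+\sqrt{\varepsilon_nr_{i,n}}$. The last paragraph of the proof then applies to each $i$ along its own subsequence.

## 4 Applications

The first two applications in [22] carry over with the weaker error condition. Throughout this section, $E$ is a uniformly convex and smooth Banach space and $\varepsilon_n,\delta_n\ge0$.

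### 4.1 The Common Minimum Point Problem

Let $f:E\longrightarrow(-\infty,\infty]$ be proper, lower semicontinuous and convex. Its subdifferential $\partial f$ is maximal monotone [15], and the null points of $\partial f$ are the minimizers of $f$. Taking $A_i=\partial f_i$ in Theorem 3.2 gives the following result.

**Theorem 4.1** *Let $f_1,\dots,f_N$ be proper, lower semicontinuous and convex functions on $E$ whose set $S$ of common minimizers is nonempty. Let $\{x_n\}$ be generated by* i)–iii) *with $A_i=\partial f_i$ and $r_{i,n}\ge r>0$. If $\delta_n\to0$ and $\liminf_n\varepsilon_n\max_ir_{i,n}=0$, then $\{x_n\}$ converges strongly to $P_Su$.*

### 4.2 The Convex Feasibility Problem

For indicator functions, step i) can be carried out by an approximate projection.

**Theorem 4.2** *Let $Q_1,\dots,Q_N$ be closed convex subsets of $E$ with $S=\cap_{i=1}^NQ_i\ne\emptyset$. Let $\{x_n\}$ be generated by* i)–iii) *with $r_{i,n}=1$, where the inclusion in* i) *is replaced by*

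$$y_{i,n}\in Q_i,\qquad\langle y_{i,n}-z,J_E(x_n-y_{i,n})\rangle\ge-\varepsilon_n\quad\text{for all }z\in Q_i.\tag{4.1}$$

*If $\delta_n\to0$ and $\liminf_n\varepsilon_n=0$, then $\{x_n\}$ converges strongly to $P_Su$.*

*Proof* Let $f_i$ be the indicator function of $Q_i$. If $(a,b)\in G(\partial f_i)$, then $a\in Q_i$ and $\langle a-y_{i,n},b\rangle\ge0$. Adding this to (4.1) with $z=a$ shows that $J_E(x_n-y_{i,n})\in(\partial f_i)^{\varepsilon_n}y_{i,n}$. So Theorem 4.1 applies. □

## 5 An Example

We show that, when $I_n=\{i_n\}$, the conclusion of Theorem 3.2 can fail for every choice of $\varepsilon_n\ge0$ and $r_{i,n}\ge r>0$ with $\liminf_n\eta_n>0$.

Take $E=\mathbb R$, $A_ix=x$ for all $i$, $u=x_1=1$ and $\delta_n=0$. Then $S=\{0\}$. The points $y_{i,n}=x_n/(1+r_{i,n})$ are admissible in i).

Suppose that $0<x_n\le1$ and $C_n\cap(-\infty,1]=(-\infty,x_n]$, as is the case for $n=1$. The difference

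$$x_n-y_{i,n}=\frac{r_{i,n}}{1+r_{i,n}}\,x_n$$

lies in $(0,1)$ and increases strictly with $r_{i,n}$. Hence $\varepsilon_nr_{i_n,n}=\eta_n$, and $H_{i_n,n}=(-\infty,h_n]$ with

$$h_n=y_{i_n,n}+\frac{\eta_n}{x_n-y_{i_n,n}}>\eta_n\ge0.$$

It follows that $x_{n+1}=\min\{x_n,h_n\}$, so the supposition holds for $n+1$ as well. By induction, $x_n>0$ and $x_{n+1}\ge\min\{x_n,\eta_n\}$ for all $n$.

Choose $c>0$ and $n_0$ such that $\eta_n\ge c$ for all $n\ge n_0$. Then $x_n\ge\min\{x_{n_0},c\}>0$ for all $n\ge n_0$, and $\{x_n\}$ does not converge to $P_Su=0$.
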